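# A Sharp Threshold for Block-Diagonal Solutions to Lyapunov Inequalities under Frequency-Wise Diagonal Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sootla, Zheng and Papachristodoulou showed that a network of stable linear systems has a block-diagonal Lyapunov matrix if, in every block row, the weighted peak gains of the links sum to less than one. Stability needs less: it suffices that the gains sum to at most $\theta<1$ at each frequency. We determine how much of their conclusion survives under this hypothesis, for real continuous-time subsystems of order at most $k$ and weights independent of frequency. If $\theta^2\lceil k/2\rceil\le 1$, a block-diagonal Lyapunov matrix exists and can be computed from one linear matrix inequality per subsystem and one linear system. In particular, nothing is lost for $k\le2$. If $\theta^2\lceil k/2\rceil>1$, no bounded interaction range suffices. For fixed $k$ and $\theta$, the worst network of at most $n$ subsystems needs a Lyapunov matrix that couples subsystems at distance $\Theta(\log n)$.

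## I. Introduction

Block-diagonal Lyapunov matrices make stability analysis scalable, so it is useful to recognise from simple data when they exist. Building on block diagonal dominance [1], Sootla, Zheng and Papachristodoulou [2] gave such a criterion through a comparison matrix of $\mathbb H_\infty$ norms. Its strengthened form [3] guarantees a block-diagonal Lyapunov matrix for $\dot x=Ax$ whenever the blocks $A_{ii}$ are Hurwitz and, for some positive weights $d_i$,

$$\sum_{j\ne i}\ \sup_\omega\|(\imath\omega I-A_{ii})^{-1}A_{ij}\|_2\,d_j<d_i\quad\text{for all } i. \tag{1}$$

Here each link is charged for its own worst frequency. Classical frequency-domain criteria take the supremum outside the sum. This is the form used in Rosenbrock's Nyquist array [4] and in recent decentralised certificates for power grids [5]. These criteria establish stability, but do not supply a structured Lyapunov function.

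In this paper we ask whether the sum and the supremum in (1) can be exchanged. Suppose that the weighted row sums are at most $\theta<1$ at every frequency, and that all blocks have order at most $k$. Put $m=\lceil k/2\rceil$. We show that a block-diagonal Lyapunov matrix exists if $m\theta^2\le1$. If $m\theta^2>1$, then the graph distance $R$ over which a Lyapunov matrix must couple subsystems satisfies, in the worst case over at most $n$ subsystems,

$$\left(\frac{\log(m\theta^2)}{4\log m}-o(1)\right)\frac{\log n}{\log(1/\theta)}\ \le\ R\ \le\ \frac{\log n}{\log(1/\theta)}. \tag{2}$$

Allowing terms between neighbours, or over any fixed distance, therefore does not move the threshold.

A qualitative gap between frequency-wise and quadratic stability is well known in robust control [6]. So is its cause, the transfer of power between frequencies [7], and our examples build on that idea. We also use the dual description of diagonal stability [8] and the decomposition into sinusoids that underlies the Kalman–Yakubovich–Popov lemma [9], [10]. For acyclic networks, block-diagonal Lyapunov matrices were characterised by link-wise dissipativity in [11]. Spatial decay of solutions to Lyapunov equations was studied in [12], [13], with estimates that depend on the conditioning or the stability constants of the whole system. To our knowledge, neither the threshold nor the bounds (2) have appeared before.

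Section II states the problem. Section III constructs Lyapunov matrices on both sides of the threshold and proves the lower bound. Section IV gives small explicit examples, and Section V concludes. Two auxiliary proofs are in the Appendix.

*Notation.* We write $\cdot^*$ for the transpose, $\imath$ for the imaginary unit and $\mathbf 1$ for the vector of ones. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The $i$-th block row of a matrix $Z$ is $Z_i$.

## II. Preliminaries and Problem Formulation

Let a real matrix $A$ have the partition $\alpha=\{k_1,\dots,k_n\}$, with blocks $A_{ij}\in\mathbb R^{k_i\times k_j}$. There is a *link* from subsystem $j$ to subsystem $i\neq j$ if $A_{ij}\ne0$. Distances in the resulting graph ignore the direction of the links.

**Definition 1.** A *Lyapunov matrix* for $A$ is a matrix $P\succ0$ with $PA+A^*P\prec0$. It has *range* $r$ if $P_{ij}=0$ whenever the distance between $i$ and $j$ exceeds $r$. If $A$ has a Lyapunov matrix of range $0$, it is *$\alpha$-diagonally stable*.

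We need the Bounded Real Lemma [14] in the following form.

**Proposition 1.** If $F$ is Hurwitz and $\|C(sI-F)^{-1}B\|_{\mathbb H_\infty}<\gamma$, then there is $Q\succ0$ such that $2x^*Q(Fx+Bu)+|Cx|^2<\gamma^2|u|^2$ for all $(x,u)\ne0$.

Our negative results use a standard obstruction (cf. [8]).

**Proposition 2.** Suppose that a real matrix $Z\ne0$ satisfies

$$(AZ)_iZ_j^*+Z_i(AZ)_j^*=0 \tag{3}$$

for all $i,j$ at distance at most $r$. Then $A$ has no Lyapunov matrix of range $r$.

*Proof.* For $P$ of range $r$, we have $\operatorname{tr}Z^*(PA+A^*P)Z=\operatorname{tr}P(AZZ^*+ZZ^*A^*)=0$. ∎

We study the following class of matrices.

**Definition 2.** The matrix $A$ is *$\theta$-dominant* if every $A_{ii}$ is Hurwitz and there are real factorisations $A_{ij}=B_{ij}C_j$, $i\ne j$, and weights $d_i>0$ such that $G_{ij}(s)=C_i(sI-A_{ii})^{-1}B_{ij}$ satisfies

$$\sum_{j\ne i}\|G_{ij}(\imath\omega)\|_2\,d_j\le\theta d_i\quad\text{for all } i \text{ and all }\omega\in\mathbb R. \tag{4}$$

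We call $y_i=C_ix_i$ the output of subsystem $i$. Condition (1) implies (4) with $C_i=I$ and some $\theta<1$. For scalar outputs, (4) is scaled row dominance of $I-G(\imath\omega)$ with ratio $\theta$, where $G_{ii}=0$.

In the proofs we take $d_i=1$, which is achieved by replacing $C_j$ with $C_j/d_j$ and $B_{ij}$ with $d_jB_{ij}$. We also take $B_{ij}=0$ if $A_{ij}=0$, and omit such terms from sums.

For $0<\theta<1$, let $R(n,k,\theta)$ be the least $r$ such that every $\theta$-dominant matrix with at most $n$ blocks, each of order at most $k$, has a Lyapunov matrix of range $r$. Our problem is to estimate this quantity.

## III. Lyapunov Matrices under Frequency-Wise Dominance

### A. $\theta$-Dominant Matrices and their Properties

**Proposition 3.** Let $A$ be $\theta$-dominant with $\theta<1$.

i) The matrix $A$ and all its principal block submatrices are Hurwitz.

ii) For every $\theta'>\theta$, a block-diagonal change of coordinates makes $A$ $\theta'$-dominant with $C_i=I$.

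The proof is in the Appendix. Such changes of coordinates preserve both the graph and the range of Lyapunov matrices. The outputs in Definition 2 are thus a convenience, and our counterexamples carry over to the state norms used in (1).

### B. Computation of $\alpha$-diagonal Lyapunov Matrices

The positive result rests on a statement about a single block row. Its proof shows that the worst input to a subsystem of order $k$ needs at most $\lceil k/2\rceil$ frequencies.

**Proposition 4.** Let $A_{ii}$ be Hurwitz and put $\theta_i=\sup_\omega\sum_j\|G_{ij}(\imath\omega)\|_2$. If $\theta_i<1$ and $\theta_i^2\lceil k_i/2\rceil\le1$, then there are $Q_i\succ0$ and $w_{ij}>0$ with $\sum_jw_{ij}<1$ such that

$$2x^*Q_i\Big(A_{ii}x+\sum_jB_{ij}u_j\Big)+|C_ix|^2<\sum_jw_{ij}|u_j|^2\quad\text{for all }(x,u)\ne0. \tag{5}$$

*Proof.* Consider the linear map that sends a symmetric matrix $Q$ and scalars $w_j,t$ to the pair $(\Phi,\ t-\sum_jw_j)$, where $\Phi$ is the quadratic form

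$$\Phi(x,u)=\sum_jw_j|u_j|^2-t|C_ix|^2-2x^*Q\Big(A_{ii}x+\sum_jB_{ij}u_j\Big).$$

Suppose first that some pair in the image has $\Phi\succ0$ and $t>\sum_jw_j$. Setting $x=0$ gives $w_j>0$, so $t>0$. Setting $u=0$ gives $Q\succ0$, because $A_{ii}$ is Hurwitz. Division by $t$ then proves the claim.

Otherwise, by separation, there is a nonzero pair $X\succeq0$, $\lambda\ge0$ orthogonal to the image. Factor $X$ as a matrix times its transpose, and let $Z$ and $Y_j$ be the block rows of the factor corresponding to $x$ and $u_j$. With $V=A_{ii}Z+\sum_jB_{ij}Y_j$, orthogonality reads

$$VZ^*+ZV^*=0,\qquad \|C_iZ\|_F^2=\|Y_j\|_F^2=\lambda .$$

If $\lambda=0$, then $Y_j=0$ and $A_{ii}ZZ^*+ZZ^*A_{ii}^*=0$. This gives $X=0$, which is excluded. We may therefore take $\lambda=1$.

Let the columns of $U$ be an orthonormal basis of the row space of $Z$. Then $S=ZU$ has full column rank, at most $k_i$, and $VUS^*+S(VU)^*=0$. Multiplying by a right inverse of $S^*$ shows that $VU=S\Omega$ for some real $\Omega$. Substituting back gives $\Omega+\Omega^*=0$.

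Let $0\le\omega_1<\dots<\omega_{m'}$ be the distinct moduli of the eigenvalues of $\Omega$. Nonzero eigenvalues come in conjugate pairs, so $m'\le\lceil k_i/2\rceil$. If $\Omega\xi=\imath\omega\xi$, then $VU=S\Omega$ gives

$$C_iS\xi=\sum_jG_{ij}(\imath\omega)Y_jU\xi .$$

Choose a complex orthonormal eigenbasis of $\Omega$, and let $E_l$ collect its vectors with eigenvalues $\pm\imath\omega_l$. Put $b_l=\|C_iSE_l\|_F$ and $c_{jl}=\|Y_jUE_l\|_F$. By orthonormality and the triangle inequality,

$$\sum_lb_l^2=1,\qquad\sum_lc_{jl}^2\le1,\qquad b_l\le\sum_j\|G_{ij}(\imath\omega_l)\|_2\,c_{jl}\le\theta_i. \tag{6}$$

Hence $1\le m'\theta_i^2$, a contradiction if $\theta_i^2\lceil k_i/2\rceil<1$. The case of equality is excluded in the Appendix. ∎

**Theorem 1.** If every block row satisfies the assumptions of Proposition 4, then $A$ is $\alpha$-diagonally stable. A Lyapunov matrix is

$$P=\operatorname{diag}\{e_1Q_1,\dots,e_nQ_n\},\qquad e=(I-W^*)^{-1}\mathbf 1,$$

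where $W$ has entries $w_{ij}$ on the links and zeros elsewhere.

*Proof.* The matrix $W$ is nonnegative with row sums less than one, so $e$ exists and is positive. Put $u_j=y_j$ in (5), multiply by $e_i$ and sum over $i$. For $x\ne0$,

$$2x^*PAx<\sum_j(W^*e-e)_j|y_j|^2=-\sum_j|y_j|^2\le0.\qquad∎$$

The conditions (5) are linear matrix inequalities (LMIs) with no shared variables. When $C_i=I$, the Schur complement shows that the gains $\gamma_{ij}=e_iw_{ij}$ make the decoupled Riccati conditions of [2, Section III-C] feasible as strict inequalities.

**Remark 1.** The conclusion of Proposition 4 also holds if $\sum_j\|G_{ij}\|_{\mathbb H_\infty}<1$, since Minkowski's inequality applied to (6) makes this sum at least one. The new test can thus be combined with (1) row by row.

### C. Lyapunov Matrices of Logarithmic Range

**Proposition 5.** A $\theta$-dominant matrix with $n$ blocks of any orders and $0<\theta<1$ has a Lyapunov matrix of range at most $\log n/\log(1/\theta)$.

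*Proof.* Put $h=\lfloor\log n/(2\log(1/\theta))\rfloor$, so that $\theta^{h+1}<n^{-1/2}$. Let $\mathcal N_i$ consist of the subsystems from which $i$ can be reached along at most $h$ directed links. Regard $\mathcal N_i$ as a system with output $y_i$, whose inputs are the outputs of the remaining subsystems. It is stable by Proposition 3.

Fix a frequency and apply inputs whose complex amplitudes each have norm at most one. The largest output amplitude $\beta$ within $\mathcal N_i$ satisfies $\beta\le\theta\max\{\beta,1\}$, so $\beta\le\theta$. By induction, a subsystem that reaches $i$ along at most $h-t$ links has output amplitude at most $\theta^{t+1}$. The $\mathbb H_\infty$ norm of the system is therefore at most $\theta^{h+1}$.

Proposition 1 gives a positive definite quadratic form $V_i$ in the states of $\mathcal N_i$ with

$$\dot V_i\le\frac1n\sum_{j=1}^n|y_j|^2-|y_i|^2 .$$

The inequality is strict if any of those states is nonzero. Hence $\sum_iV_i$ is a strict Lyapunov function, and its range is $2h$. ∎

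### D. A Lower Bound on the Range

The construction uses trees of filters that add up the power of many inputs, each taken in its own frequency bands. Long chains of relays separate the trees. A Lyapunov matrix of small range cannot detect that distant trees assign different spectra to the same signal.

**Proposition 6.** Let $0<\theta<1$, let $m\ge2$ and $L,J,r\ge1$ be integers, and put $\ell=J+r$. Suppose that

$$(m\theta^2)^L\,\theta^{2\ell}>6(\ell+1). \tag{7}$$

Then there is a $\theta$-dominant matrix with at most $m^{2L}$ blocks that has no Lyapunov matrix of range $r$. Its subsystems have order at most $2m-1$, scalar outputs, at most $m$ incoming links and at most $\lceil m^{L/J}\rceil$ outgoing links.

*Proof.* Put

$$M=m^L,\qquad K=\Big\lfloor\frac{M}{3(\ell+1)}\Big\rfloor,\qquad\eta=\theta^{L+\ell}.$$

By (7), $K\ge M/(6(\ell+1))$ and $K\eta^2>1$. The network depends on a parameter $\Lambda>1$. All limits below are taken as $\Lambda\to\infty$ with everything else fixed.

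*Step 1: a module.* A module has input ports $a=0,\dots,M-1$. We associate the frequency $\omega_a=\Lambda^{a+1/2}$ with port $a$.

Divide the ports into $m$ equal intervals and repeat until single ports remain. This gives a tree with $L$ levels of internal vertices, which we call *filters*. A filter is a subsystem that receives the outputs of its $m$ children. To the child with interval $\{a,\dots,b-1\}$ it applies

$$f(s)=\frac{s}{s+\Lambda^{a+1/4}}\cdot\frac{1}{1+s/\Lambda^{b-1/4}},$$

with the first factor omitted for the child with the lowest interval. It adds the results and multiplies by $\theta/(1+m\Lambda^{-1/4})$. This has a stable realisation of order $2m-1$.

On the imaginary axis each $f$ has modulus at most one. At any frequency, at most one of the $m$ functions of a filter has modulus above $\Lambda^{-1/4}$. Thus every filter satisfies (4) with unit weights.

The root filter feeds a tree of first-order *relays*, each with transfer function

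$$\tau(s)=\frac{\theta}{1+s/\Lambda^M}.$$

Relays also satisfy (4). They occupy depths $1,\dots,\ell$. With at most $\lceil M^{1/J}\rceil$ children per vertex, the tree branches to $M$ relays at depth $J$. Each of these continues as a path of $r$ further relays. Those at depth $\ell$ are *terminal*.

Let $T_a$ be the transfer function from port $a$ to any terminal relay. Then

$$T_a(\imath\omega_c)\to\eta\,\delta_{ac}. \tag{8}$$

Indeed, $\tau(\imath\omega_c)\to\theta$. If $c=a$, every $f$ on the path tends to one. If $c\ne a$, the function $f$ applied to the branch of $a$ at the nearest common ancestor of $a$ and $c$ tends to zero.

*Step 2: the network.* Take three layers of $K$ modules each, and order the layers cyclically. For each $p=0,\dots,\ell$, label the ports $3Kp\le a<3K(p+1)$ by the triples

$$(p,j,\sigma),\qquad j=1,\dots,K,\quad\sigma\in\{-1,0,1\}.$$

For $\sigma=\pm1$, feed port $(p,j,\sigma)$ of each module, with sign $\sigma$, from a terminal relay of module $j$ in the preceding layer. Leave all other ports unconnected. Since $2K(\ell+1)\le M$, we can use each terminal relay at most once.

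The resulting matrix $A$ is $\theta$-dominant, has the stated degrees, and has at most $3K(\ell+1)M\le M^2$ blocks.

For a module $v$, let $\mathcal S_v$ consist of $v$ and all relays of the preceding layer. We claim that any two subsystems at distance at most $r$ lie in a common $\mathcal S_v$.

Suppose that one of them is a filter of $v$. A path of length $r$ from it either stays in $v$ or runs backwards along unbranched relay paths feeding $v$, so it stays in $\mathcal S_v$. If both are relays of the same layer, take any $v$ in the next layer. If they are relays of different layers, one layer immediately follows the other, and we take the module of the relay in the following layer.

*Step 3: a steady state of one module.* Let $\mathcal V$ be the space of complex vectors indexed by the labelled ports, regarded as a real Euclidean space. Let $\Omega$ multiply coordinate $a$ by $\imath\omega_a$. This operator is skew-symmetric. Elements of $\mathcal V$ represent sums of sinusoids, and $\Omega$ represents differentiation.

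Put $\rho_0=1$ and $\rho_q=\rho_{q-1}\Lambda^{3Kq}$. For $a=(p,j,\sigma)$, the ratio $\omega_a/\Lambda^{3Kq}$ tends to infinity if $q\le p$, and to zero if $q>p$. Hence

$$\frac{\omega_a^q/\rho_q}{\omega_a^p/\rho_p}\to\delta_{pq},\qquad q=0,\dots,\ell. \tag{9}$$

Let $\mu_a>0$ be numbers to be chosen. For $j=1,\dots,K$, let $u_j\in\mathcal V$ have coordinate $\sqrt{\mu_a}\,\rho_p/\omega_a^p$ at each port $a=(p,j,\sigma)$, and zero elsewhere. Apply $\sigma u_j$ to every port $(p,j,\sigma)$. The steady-state signal at the terminal relays is

$$u_0=\sum_{p,j,\sigma}\sigma\,T_{(p,j,\sigma)}(\Omega)\,u_j .$$

Write $u_j^{(q)}=\Omega^qu_j/\rho_q$. We require

$$|u_j^{(q)}|^2=1,\qquad j=0,\dots,K,\quad q=0,\dots,\ell. \tag{10}$$

These equations are linear in $\mu$. By (8) and (9), their coefficients converge to those of

$$\sum_\sigma\mu_{(q,j,\sigma)}=1\quad(j\ge1),\qquad\eta^2\sum_{j=1}^K\big(\mu_{(q,j,1)}+\mu_{(q,j,-1)}\big)=1 .$$

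The limiting system has full row rank: each $\mu_{(q,j,0)}$ occurs only in its own equation of the first kind, and the equations of the second kind involve disjoint variables. It has the positive solution

$$\mu_{(q,j,\pm1)}=\frac1{2K\eta^2},\qquad\mu_{(q,j,0)}=1-\frac1{K\eta^2}.$$

For large $\Lambda$, system (10) therefore has exact positive solutions converging to this one. We fix such solutions and record three facts.

(a) The Gram matrix of $u_j^{(0)},\dots,u_j^{(\ell)}$ is the same for all $j=0,\dots,K$. This follows from (10), because $\langle\Omega^qu,\Omega^{q'}u\rangle$ is zero if $q+q'$ is odd and equals $(-1)^{q+p}|\Omega^pu|^2$ if $q+q'=2p$.

(b) For distinct $j,j'\ge1$, the vectors $u_j^{(q)}$ and $u_{j'}^{(q')}$ have disjoint supports and are orthogonal.

(c) The whole family $\{u_j^{(q)}\}$ converges to an orthonormal family. By (9), limits with different $q$ have disjoint supports. For $j\ge1$,

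$$\lim\langle u_0^{(q)},u_j^{(q)}\rangle=\eta\lim\big(\mu_{(q,j,1)}-\mu_{(q,j,-1)}\big)=0 .$$

*Step 4: joining the steady states.* Define a symmetric matrix indexed by pairs $(v,q)$, where $v$ is a module and $0\le q\le\ell$, as follows.

- Its diagonal blocks are the Gram matrix in (a).
- Its blocks between distinct modules of one layer are zero.
- If $v_j$ is module $j$ of the layer preceding $v$, its entry at $((v,q),(v_j,q'))$ is $\langle u_0^{(q)},u_j^{(q')}\rangle$.

With three layers these prescriptions do not conflict. By (c), the matrix tends to the identity. Fix $\Lambda$ large enough that it is positive definite. It is then the Gram matrix of vectors $g_v^{(q)}$ in a Euclidean space $\mathcal E$, which we take with $\dim\mathcal E\ge\dim\mathcal V$. By construction and (a), (b), each module $v$ has a linear isometry $U_v:\mathcal V\to\mathcal E$ with

$$U_vu_0^{(q)}=g_v^{(q)},\qquad U_vu_j^{(q)}=g_{v_j}^{(q)}\quad(j\ge1).$$

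For $0\le t\le\ell$, the function $\tau(s)^{t-\ell}$ is a real polynomial of degree at most $\ell$. Consequently,

$$U_{v_j}\,\tau(\Omega)^{t-\ell}u_0=U_v\,\tau(\Omega)^{t-\ell}u_j,\qquad 0\le t\le\ell. \tag{11}$$

Every scalar state of a module has a steady-state value in $\mathcal V$ under the inputs of Step 3. For a state in module $v$, let the corresponding row of $Z$ be the image of that value under $U_v$. In particular, a relay at depth $t$ has output row $U_v\tau(\Omega)^{t-\ell}u_0$, and $t=0$ gives the output row of the root filter. Terminal relays have unit output rows, so $Z\ne0$.

Fix $v$. By (11), the output rows of the relays and root filters of the preceding layer are the images under $U_v$ of the signals $\tau(\Omega)^{t-\ell}u_j$. These signals satisfy the relay equations and deliver exactly the inputs used in Step 3. Thus each row of $Z$ belonging to $\mathcal S_v$ has the form $U_vz$, and the same row of $AZ$ is $U_v\Omega z$.

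Since $U_v$ is an isometry and $\Omega$ is skew-symmetric, (3) holds for all pairs in $\mathcal S_v$. Step 2 and Proposition 2 complete the proof. ∎

We can now state the main result.

**Theorem 2.** Fix $k\ge1$ and $0<\theta<1$, and put $m=\lceil k/2\rceil$.

i) If $m\theta^2\le1$, then $R(n,k,\theta)=0$ for all $n$.

ii) If $m\theta^2>1$, then $R(n,k,\theta)$ satisfies (2) as $n\to\infty$. A lower bound of order $\log n$ holds even for networks with scalar outputs and degrees bounded by a constant depending only on $k$ and $\theta$.

*Proof.* Part i) follows from Theorem 1, and the upper bound in ii) is Proposition 5.

For the lower bound, note that $2m-1\le k$, and put

$$L=\Big\lfloor\frac{\log n}{2\log m}\Big\rfloor,\qquad\kappa=\frac{\log(m\theta^2)}{2\log(1/\theta)}.$$

Given $\varepsilon\in(0,1)$, take $J=1$ and $r=\lfloor(1-\varepsilon)\kappa L\rfloor$. The left side of (7) is at least $\theta^2(m\theta^2)^{\varepsilon L}$, while the right side is $O(L)$. Proposition 6 gives $R>r$ for large $n$, which proves (2).

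For bounded degrees, take $J=r=\lfloor\kappa L/4\rfloor$ instead. The left side of (7) is then at least $(m\theta^2)^{L/2}$, and $L/J$ stays bounded. ∎

## IV. Numerical Examples

In the first two examples we use

$$f_\nu(s)=\frac{s}{s^2+s+\nu^2},\qquad|f_\nu(\imath\omega)|\le\min\{1,|\omega-\nu|^{-1}\}\quad(\omega,\nu\ge0). \tag{12}$$

This function has order two, except that $f_0(s)=1/(s+1)$.

*Example 1.* Let $\alpha=\{3,1,1\}$ and

$$A=\left(\begin{array}{ccc|c|c}-1&0&0&1&0\\0&-1&-12&0&1\\0&12&0&0&0\\\hline5&5&0&-6&0\\\hline5&5&0&0&-6\end{array}\right),\qquad Z=\begin{pmatrix}1&0&0\\0&1&0\\ \frac1{18}&0&\sqrt{\frac{647}{648}}\\1&\frac13&0\\ \frac13&1&0\end{pmatrix}.$$

Take $C_1=(1\ \ 1\ \ 0)$ and $C_2=C_3=1$. Then $G_{12}=f_0$ and $G_{13}=f_{12}$, so the first row sum is at most $7/6$ by (12). The other row sums are at most $5/6$. With $d=(\sqrt{7/5},1,1)$, the matrix is $\theta$-dominant for $\theta=\sqrt{35}/6<1$. However,

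$$(AZ)_1Z_1^*=\begin{pmatrix}0&\frac13&0\\-\frac13&0&-12\\0&12&0\end{pmatrix},\qquad(AZ)_2Z_2^*=(AZ)_3Z_3^*=0,$$

so $A$ is not $\alpha$-diagonally stable.

Adding isolated stable states extends the example to every partition with $n\ge3$ and some $k_i\ge3$. Together with Theorem 1 and Remark 1, this gives a classification. *Dominance with $\theta<1$ implies $\alpha$-diagonal stability for all matrices with partition $\alpha$ if and only if $n\le2$ or all $k_i\le2$.* In particular, no counterexample has fewer than five states.

*Example 2.* At range zero, the threshold already appears with $2^m$ identical subsystems. We use the signed hypercube familiar from [15]. For $l=1,\dots,m$, let

$$\Gamma_l=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(l-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(m-l)}.$$

These symmetric signed permutation matrices anticommute and square to $I$. With $\nu_l=(l-1)\Lambda$ and $c>0$, consider

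$$\dot x_l=-x_l-\nu_l\xi_l+c\,\Gamma_ly,\qquad\dot\xi_l=\nu_lx_l,\qquad y=\sum_lx_l,$$

where all vectors lie in $\mathbb R^{2^m}$ and $\xi_1$ is omitted. Subsystem $i$ consists of the $i$-th coordinates and has order $2m-1$. Its links have transfer functions $\pm cf_{\nu_l}$.

Each link has peak gain $c$, so summing peak gains certifies only $c<1/m$. By (12), Theorem 1 certifies every $c<m^{-1/2}(1+2m/\Lambda)^{-1}$.

At $c=m^{-1/2}$, no block-diagonal Lyapunov matrix exists for any $\Lambda$. To see this, put $D=m^{-1/2}\sum_l\Gamma_l$ and $Y=(I+D)/\sqrt2$. Then $D^2=I$, $DY=Y$ and $YY^*=I+D$. Let the rows of $Z$ for $x_l$ be those of $\Gamma_lY$, and let the rows for the $\xi$ states be orthonormal vectors in additional coordinates.

Since $(\Gamma_l(I+D)\Gamma_{l'})_{ii}=\delta_{ll'}$, we have $Z_iZ_i^*=I$. Since $DY=Y$, the terms $-x_l$ and $c\Gamma_ly$ cancel in $AZ$. The remaining dynamics are skew-symmetric, so (3) holds for $i=j$.

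*Example 3.* If the weights in (4) may depend on frequency, no positive $\theta$ suffices, even for $\alpha=\{2,2\}$. Let

$$A=\begin{pmatrix}-I&I\\I&-I+\Lambda N\end{pmatrix},\qquad N=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

With $C_i=I$, the product of the two link gains is at most $2/\Lambda$ at every frequency. Frequency-dependent weights therefore achieve $\theta=\sqrt{2/\Lambda}$. Yet $Z_1=Z_2=I$ gives $(AZ)_1=0$ and $(AZ)_2=\Lambda N$, so $A$ is not $\alpha$-diagonally stable.

## V. Conclusion

We determined how far the peak-gain hypothesis of [2], [3] can be relaxed to frequency-wise dominance with constant weights and ratio $\theta<1$. For blocks of order at most $k$, block-diagonal Lyapunov matrices are guaranteed for all network sizes exactly when $\theta^2\lceil k/2\rceil\le1$. Beyond this threshold, the worst-case range is logarithmic in the size of the network.

The leading constant in (2) remains open, although the ratio of the two constants tends to four as $\theta\to1$. Our lower bound also uses widely separated time scales, and we have not determined how the required range depends on their ratio.

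## Appendix

*Proof of Proposition 3.* i) The function $\sum_j\|G_{ij}(s)\|_2$ is subharmonic in the right half-plane, continuous up to the boundary, and zero at infinity. It is therefore at most $\theta$ for $\operatorname{Re}s\ge0$.

If $Ax=\lambda x$ with $\operatorname{Re}\lambda\ge0$, then $y_i=\sum_jG_{ij}(\lambda)y_j$, so $\max_i|y_i|\le\theta\max_i|y_i|$. Hence $y=0$. This gives $A_{ii}x_i=\lambda x_i$ for every $i$, and so $x=0$. Principal block submatrices are again $\theta$-dominant, so the same argument applies to them.

ii) Use the coordinates $T_ix_i$, where $T_i=(C_i^*C_i+\varepsilon^2I)^{1/2}$. We have $\|C_jT_j^{-1}\|_2\le1$ and $|T_iz|\le|C_iz|+\varepsilon|z|$. Therefore

$$\|T_i(\imath\omega I-A_{ii})^{-1}A_{ij}T_j^{-1}\|_2\le\|G_{ij}(\imath\omega)\|_2+\varepsilon\|(sI-A_{ii})^{-1}B_{ij}\|_{\mathbb H_\infty},$$

and it suffices to take $\varepsilon$ small. ∎

*The case of equality in Proposition 4.* Put $m=\lceil k_i/2\rceil$ and $\phi_j(\omega)=\|G_{ij}(\imath\omega)\|_2$. Suppose that $m\theta_i^2=1$. Since $\theta_i<1$, we have $m\ge2$.

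Relations (6) force $m'=m$ and $b_l=\theta_i$ for all $l$. Hence $\sum_j\phi_j(\omega_l)=\theta_i$, and $c_{jl}=1$ whenever $\phi_j(\omega_l)>0$. As $\sum_lc_{jl}^2\le1$, each $\phi_j$ is positive at no more than one of the frequencies $\omega_l$.

Choose $j$ with $\phi_j(\omega_1)>0$, and fix $l\ge2$. Then $\omega_l>0$ and $\phi_j(\omega_l)=0$. For $j'\ne j$, Taylor's formula for $G_{ij'}$ and the triangle inequality give

$$\phi_{j'}(\omega_l+h)+\phi_{j'}(\omega_l-h)\ge2\phi_{j'}(\omega_l)-O(h^2).$$

Summed over $j'\ne j$, the right side is $2\theta_i-O(h^2)$. The row sum never exceeds $\theta_i$, so $\phi_j(\omega_l+h)=O(h^2)$.

Every entry of $G_{ij}$ thus has zeros of order at least two at $\pm\imath\omega_2,\dots,\pm\imath\omega_m$. This gives at least $4(m-1)\ge2m\ge k_i$ zeros, whereas its numerator has degree at most $k_i-1$. So $G_{ij}$ vanishes identically, contradicting $\phi_j(\omega_1)>0$. ∎
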